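# The Capacity of Active Learning with Linear Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning of a generalized linear model is a feedback coding problem whose encoder must be linear in the message. This constraint is known to rule out exact posterior matching in logistic regression, but its cost in labels has not been determined. We prove a coding theorem for every labeling channel. With synthesized queries, learning $d$ parameters to relative error $\varepsilon$ takes $(1+o(1))\,d\ln(1/\varepsilon)/C_{\rm lin}$ labels, as $d\to\infty$ and $\varepsilon\to0$ at any relative speed. The capacity $C_{\rm lin}$ is always at least the mutual information of a Gaussian input, which extends the rate guarantee of Schalkwijk and Kailath to arbitrary memoryless channels. A Fisher information converse shows that $C_{\rm lin}$ is strictly below Shannon capacity for a broad class of power-constrained channels. For logistic regression with power $P$, we determine $C_{\rm lin}$ through third order as $P\to0$. We also show that it approaches one bit at the sharp rate $\pi^2/(6\sqrt{3P})$ nats, whereas Shannon capacity does so exponentially fast in $\sqrt P$.

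## 1 Introduction

An active learner chooses which examples to have labeled, with the aim of identifying a model from few labels. A long-standing approach is to choose examples by the information they carry (Lindley, 1956; MacKay, 1992). In communications, information is justified as a design criterion by a coding theorem, which identifies an exact rate that can be achieved and cannot be exceeded. It is natural to ask for the same justification in active learning.

Canal, Bloch and Rozell (2021) set up the correspondence needed to pose this question. The parameter $\theta$ is a message, the logit $L=x^T\theta$ is a channel input, and the label is a channel output that is fed back to the encoder. They computed the Shannon capacity of the power-constrained logistic channel and found that a two-point input attains it. They also showed that no example induces this input, and proposed Approximate Posterior Matching (APM) to approach it. Those results concern a single label. They leave open whether the capacity can be approached over many labels, what replaces it if not, and whether information gained translates into estimation error.

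Our main contribution is a coding theorem that answers these questions for synthesized queries. It shows that any information rate attainable for a few steps from a fresh Gaussian prior can be sustained indefinitely in a fixed, large dimension, and can be converted into mean squared error without loss. The channel need not be monotone, continuous or log-concave. We pair this with a converse showing that a linear encoder on a smooth channel cannot keep producing nearly discrete inputs.

We then apply both results to logistic regression. Its operational capacity is strictly below Shannon capacity at every power. Gaussian inputs are optimal through third order at low power, and nearly uniform inputs are asymptotically optimal at high power.

### 1.1 Related Work

Linear feedback achieves the capacity of the Gaussian channel (Schalkwijk and Kailath, 1966), and bisection does so for the binary symmetric channel (Horstein, 1963; Shayevitz and Feder, 2011). Posterior matching handles general channels by applying a new nonlinear map to the message at each step (Shayevitz and Feder, 2011; Ma and Coleman, 2011). A generalized linear model does not provide such maps. Houri, Merhav and Sabag (2026) separate linear from general feedback codes under deterministic noise. Their linear encoders are also linear in past outputs, while ours may use past outputs arbitrarily.

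Seung et al. (1992) and Freund et al. (1997) linked a positive information gain to exponentially decreasing error. Baraniuk et al. (2017) obtained exponential decay from adaptive one-bit measurements, without a sharp exponent. Closest to our setting, Canal et al. (2019) and Martín-Urcelay et al. (2026) bound the number of logistic or ranking queries needed to shrink the determinant of a log-concave posterior's covariance. Their upper and lower bounds do not match in the presence of noise, and a small determinant does not imply a small error. Li et al. (2026) relate directed information to control through a fixed nonlinear sensor, with sufficiency under a log-concavity condition. To our knowledge, no earlier work gives the optimal error exponent of linear queries for general channels.

Our proofs borrow several ideas:

- Random projections of a thin-shell distribution are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984).
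- A few extra observations remove large posterior correlations (Montanari, 2008; Raghavendra and Tan, 2012).
- Zooming quantizers recover from errors (Brockett and Liberzon, 2000; Nair and Evans, 2004).
- Fisher information bounds mutual information (Stam, 1959; Efroimovich, 1979). We apply this one label at a time, so that the bound depends only on the scalar input distributions.

## 2 A Coding Theorem for Active Learning

Let $\theta\sim\mathcal N(0,I_d)$, and let $W(y\mid\ell)$ be a measurable channel from $\mathbb R$ to a finite label set $\mathcal Y$. At step $t$, a *policy* uses the past labels and independent randomness $U$ to choose $(x_t,b_t)\in\mathbb R^d\times\mathbb R$. It then observes
$$Y_t\sim W(\cdot\mid L_t),\qquad L_t=x_t^T\theta+b_t .$$
The offset $b_t$ amounts to one known coordinate in a homogeneous model. Rescaling the queries accounts for any other prior variance.

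Fix $P>0$ and a measurable cost $c$ with $c(0)=0$ and $0\le c(\ell)\le c_0(1+\ell^2)$. An $n$-step policy is *admissible* if $\mathbb E\sum_t c(L_t)\le nP$. Taking $c(\ell)=\ell^2$ gives the power constraint of Canal, Bloch and Rozell (2021), imposed on average, and $c\equiv0$ removes the constraint. For $0<\varepsilon<1$, the *label complexity* $n^*(d,\varepsilon)$ is the least $n$ for which some admissible policy and estimator achieve
$$\mathbb E\|\widehat\theta-\theta\|^2\le\varepsilon^2d .$$

Information is measured in nats. Write $I(p,W)$ for the mutual information across $W$ with input distribution $p$, and $p_t$ for the distribution of $L_t$ given $(U,Y^{t-1})$. The chain rule gives
$$I(\theta;Y^n\mid U)=\sum_{t=1}^n\mathbb E\,I(p_t,W).\tag{1}$$
The Shannon capacity $C(P)$ is the supremum of $I(p,W)$ subject to $\mathbb E_p\,c(L)\le P$. Let $C_{\rm G}(P)$ be the same supremum over Gaussian $p$.

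### 2.1 Linear-Encoder Capacity

**Definition 2.1.** The *linear-encoder capacity* is
$$C_{\rm lin}(P)=\sup\ \frac1k\, I(\theta;Y^k\mid U),$$
where the supremum is over all dimensions, horizons $k$ and admissible policies.

One-step policies give $C_{\rm G}\le C_{\rm lin}$, and (1) with the concavity of $C$ gives $C_{\rm lin}\le C$. The definition allows a policy to stop after one query, before the posterior has been deformed, and it makes no reference to estimation error. Nevertheless it is the right constant even when the number of labels is arbitrarily larger than $d$.

**Theorem 2.1 (Coding theorem).** *The following hold for every channel and cost.*

*(a) For all $d$ and $\varepsilon$, we have $n^*(d,\varepsilon)\ge d\ln(1/\varepsilon)/C_{\rm lin}(P)$.*

*(b) For every $0<R<C_{\rm lin}(P)$ there are constants $d_0$ and $A$ such that*
$$n^*(d,\varepsilon)\le \frac{d\,(\ln(1/\varepsilon)+A)}{R}\qquad\text{for all }d\ge d_0\text{ and all }\varepsilon\in(0,1).$$
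*The same policy meets the cost and error guarantees under every distribution of $\theta$ with $\mathbb E\|\theta\|^4\le3d^2$, and in particular at every fixed $\theta$ with $\|\theta\|^2\le d$.*

All proofs are in Appendix A. We call a rate $R$ *achievable* if the conclusion of (b) holds for it.

**Corollary 2.1.1.** *(a) On every memoryless channel with real inputs and an arbitrary output alphabet, every positive rate below $C_{\rm G}(P)$ is achievable.*

*(b) For every $0<R<C(P)$ there is a fixed step function $\phi$ such that $R$ is achievable by encoders of the form $L_t=\phi(x_t^T\theta+b_t)$.*

On any power-constrained additive noise channel, a Gaussian input loses at most half a bit (Zamir and Erez, 2004). By (a), encoders linear in the message therefore come within half a bit of capacity for every noise distribution. Canal, Bloch and Rozell (2021) suspected that the obstruction to posterior matching persists in nonlinear models. Part (b) shows that, as far as rates are concerned, one suitably chosen activation function removes it.

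### 2.2 Gaussian Posterior Matching

Our policy starts from a *template*: a deterministic $k$-step policy designed for a standard Gaussian vector in $\mathbb R^m$. To achieve $C_{\rm G}$, a single query suffices as the template. The policy repeatedly applies the template to a random projection of the current estimation error.

> **Algorithm 1: Gaussian Posterior Matching**
>
> **Input:** a prior on the unit ball, a template, a target variance $s$, a tolerance $\eta$.
>
> **Repeat:** compute the posterior mean $\mu$, covariance $\Sigma$, and $v=\operatorname{tr}\Sigma$.
>
> 1. **Probe.** If $\|\theta\|^2$, or $w^T\theta$ for a top unit eigenvector $w$ of $\Sigma$, has posterior variance above $2\eta$, estimate that quantity to mean squared error $\eta$.
> 2. **Stop.** Otherwise, if $v\le s$, return $\mu$.
> 3. **Match.** Otherwise, draw $G\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1)$ entries, and run the template on $G(\theta-\mu)/\sqrt v$.

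A general channel can make the posterior multimodal, so its projections need not resemble a Gaussian. Probing repairs this with a number of labels that does not grow with $d$. Each matching round then gains nearly the information of the template. A counting argument shows that this cannot continue for long unless $v$ decreases. An outer loop repeats Algorithm 1 at finer scales and backs out of its failures.

Mixing coordinates is essential here, even though the prior is a product distribution.

**Proposition 2.2.** *Let $W$ be the noiseless five-level quantizer with thresholds at the standard normal quintiles, and let $c\equiv0$. Then $C_{\rm lin}=\ln5$. There is an $\eta_0>0$ such that, in every fixed dimension, policies that query one coordinate at a time obtain information at most $n(\ln5-\eta_0)+o(n)$.*

### 2.3 The Price of Linearity

Define the Fisher informations of the channel and of an input density by
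$$j_W(\ell)=\sum_y\frac{(\partial_\ell W(y\mid\ell))^2}{W(y\mid\ell)},\qquad J(p)=\int\frac{(p')^2}{p},$$
with $J(p)=\infty$ for a point mass.

**Theorem 2.3 (Fisher information converse).** *Suppose each $W(y\mid\cdot)$ is positive and continuously differentiable, and $j_W\le j_{\max}<\infty$. Then every policy in every dimension satisfies*
$$I(\theta;Y^n\mid U)\le\sum_{t=1}^n\mathbb E\,F(p_t),\qquad F(p)=\frac12\ln\left(1+\frac{\mathbb E_p\,j_W(L)}{J(p)}\right).\tag{2}$$

Equations (1) and (2) constrain the same sequence of input distributions. A nearly discrete input may have large mutual information, but it has large $J(p)$ and contributes almost nothing to (2).

**Corollary 2.3.1.** *Suppose in addition that each $W(y\mid\cdot)$ is real-analytic, that $c(\ell)=\ell^2$, and that $C(P)<\sup_{P'}C(P')$. Then $C_{\rm lin}(P)<C(P)$.*

The proof of Theorem 2.3 also shows that examples of norm at most $B$ yield information at most $\frac d2\ln(1+nj_{\max}B^2/d)$. A positive rate on a smooth channel thus requires examples of growing norm, which is why we constrain the logit and not the example.

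## 3 The Capacity of Active Logistic Regression

Let $W(1\mid\ell)=f(\ell)=1/(1+e^{-\ell})$ and $c(\ell)=\ell^2$, and let $h_b$ be the binary entropy function. Canal, Bloch and Rozell (2021) proved that $C(P)=\ln2-h_b(f(\sqrt P))$. Hence $C(P)=P/8-P^2/64+O(P^3)$ at low power, and $\ln2-C(P)\sim\sqrt P\,e^{-\sqrt P}$ at high power.

### 3.1 Closed-form Results

**Theorem 3.1.** *For every $P>0$, we have $C_{\rm lin}(P)<C(P)$ and*
$$I(\mathcal N(0,P),W)\ \le\ C_{\rm lin}(P)\ \le\ \frac12\ln\frac{1+\sqrt{1+P}}2.\tag{3}$$
*Moreover,*
$$C_{\rm lin}(P)=\frac P8-\frac{3P^2}{64}+\frac{5P^3}{192}+O(P^4)\qquad(P\to0),\tag{4}$$
$$C_{\rm lin}(P)=\ln2-(1+o(1))\frac{\pi^2}{6\sqrt{3P}}\qquad(P\to\infty).\tag{5}$$

The bounds in (3) remain close at moderate power. The values below are rounded, and the lower bound is evaluated by quadrature.

| $P$ | Lower bound in (3) | Upper bound in (3) | Shannon capacity |
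|---|---|---|---|
| 1 | 0.0937 | 0.0941 | 0.1109 |
| 4 | 0.231 | 0.241 | 0.328 |

### 3.2 Consequences for Approximate Posterior Matching

Under a normal approximation to the posterior, the squared 2-Wasserstein distance from the channel input to $\mathcal N(0,P)$ is
$$(\mu^Tx+b)^2+\bigl(\sqrt{x^T\Sigma x}-\sqrt P\bigr)^2 .$$
This is the APM objective for logistic regression, with its target variance $2P/\pi$ replaced by $P$. A matching round with the one-query template makes the first term zero. It also gives $x^T\Sigma x$ mean $P$ and variance at most $4P^2\eta/s$. Algorithm 1 is thus a randomized form of APM with a Gaussian target, and its rate is optimal up to $O(P^4)$.

At high power the Gaussian target is suboptimal. It falls short of $\ln 2$ by $(1+o(1))\pi^2/(3\sqrt{2\pi P})$, while (5) is attained by bisection templates with nearly uniform inputs. In particular, $C_{\rm lin}$ can lie strictly between $C_{\rm G}$ and $C$.

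## 4 Conclusion

We have given the communications view of active learning an operational capacity. For any generalized linear model with synthesized queries, $C_{\rm lin}$ is the exact exchange rate between labels and accuracy in high dimension. It is at least the Gaussian-input information, and in logistic regression it is strictly below Shannon capacity.

Our general formula is a supremum over horizons, and we have not found a closed form for logistic regression at intermediate powers. Algorithm 1 uses exact posteriors, and we claim neither a running-time bound nor an explicit value of $d_0$. The results also do not cover selection from a fixed finite pool.

## A Proofs of Analytical Results

### A.1 Proof of Theorem 2.1

For (a), data processing and the Gaussian rate-distortion bound give
$$nC_{\rm lin}\ge I(\theta;Y^n\mid U)\ge I(\theta;\widehat\theta)\ge d\ln(1/\varepsilon).$$

For (b), fix $0<R<C_{\rm lin}(P)$. It suffices to achieve every rate below $R$. Below, $K$ denotes constants that depend only on the channel, the cost and the template.

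#### The template

Take an admissible policy with information rate above $R$. Given $U$ it is deterministic. Its information and cost form an integrable random vector, whose mean is a convex combination of finitely many of its values. Approximate the weights by rationals, run the corresponding deterministic policies on disjoint coordinates, and append a small fraction of idle queries $L=0$. This gives a deterministic $k$-step policy for $Z\sim\mathcal N(0,I_m)$ with information $I_0>kR$ and expected cost $kP_0$, where $P_0<P$. Fix $P_1\in(P_0,P)$.

Let $T(y\mid z)$ be the distribution of its label sequence $\mathbf Y\in\mathcal Y^k$ given $Z=z$, and let $\bar c(z)$ be its expected cost. The template has finitely many possible queries, so $\bar c(z)\le K(1+\|z\|^2)$. Put
$$Q(y)=\mathbb E\,T(y\mid Z),\qquad \mathcal S=\{y:Q(y)>0\},\qquad Q_{\min}=\min_{\mathcal S}Q.$$

There is a kernel $\widetilde T$, bounded away from zero, such that each $\ln\widetilde T(y\mid\cdot)$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$ and
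$$I_1:=\mathbb E\ln\frac{\widetilde T(\mathbf Y\mid Z)}{Q(\mathbf Y)}>kR .$$
Indeed, take $\widetilde T=(1-a)\,T*\mathcal N(0,rI_m)+a|\mathcal Y|^{-k}$, with convolution in $z$. As $r\to0$ the convolution converges to $T$ almost everywhere. By bounded convergence, the expectation has a limit of at least $I_0+\ln(1-a)$, so small $a$ and $r$ suffice. Set $\gamma=(I_1-kR)/4$.

Define
$$Q_\rho(y)=\mathbb E\,T(y\mid\rho Z),\qquad \Gamma(\rho)=\mathbb E\,\bar c(\rho Z),\qquad \Xi(\rho)=\mathbb E\sum_{y\in\mathcal S}T(y\mid\rho Z)\ln\frac{\widetilde T(y\mid\rho Z)}{Q(y)} .$$
Each integrates a fixed function of at most quadratic growth against the $\mathcal N(0,\rho^2I_m)$ density. They are therefore continuous for $\rho>0$ and $O(1+\rho^2)$. At $\rho=1$ they equal $Q(y)$, $kP_0$ and $I_1$.

#### Probes

**Lemma A.1.** *There is $\kappa\in(0,1)$ with the following property. For each $\eta>0$ there is $M(\eta)$, independent of $d$, such that each task below can be done with $M(\eta)$ labels. The expected cost per label is at most $K(1+\|\theta\|^2)$ for every $\theta\in\mathbb R^d$.*

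*(i) Estimate $\|\theta\|^2$, or $w^T\theta$ for a given unit vector $w$, with mean squared error at most $\eta$ whenever $\|\theta\|\le1$.*

*(ii) Accept if $\|\theta\|\le\kappa$ and reject if $\|\theta\|\ge1$, each with probability at least $1-\eta$.*

*Proof.* Since $I_0>0$, some $W(y_0\mid\cdot)$ is not almost everywhere constant. For $\chi\sim\mathcal N(0,1)$, let $H(a,r)=\mathbb E\,W(y_0\mid a+\sqrt r\chi)$. This function is smooth for $r>0$, with $\partial_rH=\frac12\partial_a^2H$ and $|\partial_aH|\le r^{-1/2}$.

Gaussian convolution is injective on $L^\infty$, so $H(\cdot,1)$ is not constant. Being bounded, it is not affine either. Choose $a_1,a_2$ with $\partial_aH(a_1,1)\ne0$ and $\partial_rH(a_2,1)\ne0$.

Draw fresh $\chi$ and $g\sim\mathcal N(0,I_d)$ for each query. The inputs $a_1+\beta w^T\theta+\chi$ and $a_2+\beta g^T\theta+\chi$ produce $y_0$ with probabilities
$$H(a_1+\beta w^T\theta,1)\qquad\text{and}\qquad H(a_2,1+\beta^2\|\theta\|^2).$$
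For small $\beta>0$, these functions of $w^T\theta\in[-1,1]$ and $\|\theta\|^2\in[0,1]$ have Lipschitz inverses. Clipping the empirical frequency of $y_0$ to the range and inverting gives mean squared error $O(1/M)$ from $M$ labels. This proves (i).

For (ii), choose $a_3,a_4$ such that $D(\rho)=H(a_3,1+\rho^2)-H(a_4,1+\rho^2)$ has $D(0)>0$. The function $D$ is continuous and tends to zero at infinity. Hence there are $0<\rho_-<\rho_+$ with $D\ge\frac23D(0)$ on $[0,\rho_-]$ and $D\le\frac13D(0)$ on $[\rho_+,\infty)$. The inputs $a_j+\rho_+g^T\theta+\chi$, for $j=3,4$, let us estimate $D(\rho_+\|\theta\|)$. Accept if the estimate exceeds $D(0)/2$, and take $\kappa=\rho_-/\rho_+$. ∎

#### One block

**Lemma A.2.** *For every sufficiently small $\alpha>0$ there is $K_\alpha$ with the following property. For each $\delta>0$ and all large $d$, some policy uses at most $N_0=\lceil d\ln(1/\alpha)/R\rceil$ labels, returns $\widehat\theta$ in the unit ball, and satisfies:*

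*(i) If $\|\theta\|\le1$, then $\Pr_\theta(\|\widehat\theta-\theta\|>\alpha)\le\delta$ and the expected cost is at most $N_0P_1$.*

*(ii) For every $\theta$, the expected cost is at most $K_\alpha N_0(1+\|\theta\|^2)$.*

*Proof.* Set
$$s=\frac{\alpha^2}{72},\qquad\sigma=\frac{\gamma\sqrt s}{\Lambda\sqrt m},\qquad N=\left\lceil\frac{d\ln(4/\sigma)}{I_1-3\gamma}\right\rceil .$$
We have $I_1-3\gamma>kR$ and $\ln(4/\sigma)=\ln(1/\alpha)+O(1)$. So for small $\alpha$, both $\sigma<1$ and $\lim_{d\to\infty} kN/N_0<1$.

Let $\nu$ be the prior with uniform direction and independent radius uniform on $[0,1]$. Run Algorithm 1 with prior $\nu$, using Lemma A.1(i) to probe. Abort and return $0$ after $\lceil\eta^{-2}\rceil$ probing rounds, after $N$ matching rounds, or if the history has zero likelihood under $\nu$. At most $kN+M(\eta)\lceil\eta^{-2}\rceil$ labels are used, which is at most $N_0$ for large $d$.

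In Steps 1–4 we assume $\theta\sim\nu$. We write $o_\eta(1)$ for a bound that tends to zero with $\eta$, for fixed $\alpha$, uniformly in $d$ and in the history.

*Step 1: there are few probing rounds.* Let $\Psi\in[0,2]$ be the trace of the posterior covariance of $(\theta,\|\theta\|^2)$. At the start of a round, write $\Psi$ as the variance of $\|\theta\|^2$ plus the variances along the current eigenvectors of $\Sigma$. The round increases none of these variances in conditional expectation. A probing round takes one of them from above $2\eta$ to at most $\eta$ in conditional expectation. The expected number of probing rounds is therefore at most $2/\eta$, and the probing limit is reached with probability at most $2\eta$.

*Step 2: the posterior lies in a thin shell.* When no probe is triggered, $\|\mu\|\le1$ gives
$$\operatorname{Var}\|\theta-\mu\|^2\le2\operatorname{Var}\|\theta\|^2+8\mu^T\Sigma\mu\le20\eta .$$
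So when the algorithm stops and returns $\mu$, the posterior probability that $\|\theta-\mu\|^2>2s$ is at most $20\eta/s^2$.

In a matching round, let $u=(\theta-\mu)/\sqrt v$ and let $u'$ be an independent posterior copy. The posterior has no atoms, so $u\ne0$ almost surely. Since $v>s$,
$$\|u\|\le\frac2{\sqrt s},\qquad \mathbb E(\|u\|^2-1)^2\le\frac{20\eta}{s^2},\qquad\mathbb E(u^Tu')^2=\frac{\operatorname{tr}\Sigma^2}{v^2}\le\frac{2\eta}s .$$
It follows that each of
$$|\Xi(\|u\|)-I_1|,\qquad|\Gamma(\|u\|)-kP_0|,\qquad|Q_{\|u\|}(y)-Q(y)|,\qquad\frac{|u^Tu'|}{\|u\|\|u'\|}\tag{6}$$
has posterior expectation $o_\eta(1)$.

*Step 3: the labels have nearly the template distribution.* Given the past and $G$, the labels of a matching round have distribution $q(y)=\mathbb E_uT(y\mid Gu)$. Its mean over $G$ is $\mathbb E_uQ_{\|u\|}(y)$.

Gebelein's inequality (Gebelein, 1941) states that functions of two jointly Gaussian standard vectors with cross-covariance $rI_m$ have correlation at most $|r|$. It holds for every $m$ by Hermite expansion. Applying it to $Gu/\|u\|$ and $Gu'/\|u'\|$ gives
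$$\operatorname{Var}_Gq(y)=\mathbb E_{u,u'}\operatorname{Cov}_G\bigl(T(y\mid Gu),T(y\mid Gu')\bigr)\le\mathbb E\frac{|u^Tu'|}{\|u\|\|u'\|}.$$
With (6), this yields
$$\mathbb E_G\|q-Q\|_1=o_\eta(1).\tag{7}$$
The labels also lie in $\mathcal S$ almost surely, because $Gu$ has a density when $u\neq0$.

*Step 4: there are fewer than $N$ matching rounds.* Index matching rounds by $i$, with sums and products taken over the rounds performed. Let $\mathcal E$ be a $\sigma$-net of the unit ball with at most $(3/\sigma)^d$ points. For $\xi\in\mathcal E$, define
$$S(\xi)=\prod_i\frac{\widetilde T\bigl(\mathbf Y_i\mid G_i(\xi-\mu_i)/\sqrt{v_i}\bigr)}{q_i(\mathbf Y_i)} .$$
Given the past and $G_i$, each factor has mean at most one. So $\mathbb E S(\xi)\le1$, and
$$\Pr\Bigl(\max_{\xi\in\mathcal E}S(\xi)\ge(4/\sigma)^d\Bigr)\le(3/4)^d.\tag{8}$$

Now let $\xi$ be a net point nearest to $\theta$. By the Lipschitz property, the logarithm of the $i$th factor is at least $D_i-\|q_i-Q\|_1/Q_{\min}$, where
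$$D_i=\ln\frac{\widetilde T(\mathbf Y_i\mid G_iu_i)}{Q(\mathbf Y_i)}-\frac{\Lambda}{\sqrt s}\|G_i(\xi-\theta)\| .$$
Given $\theta$ and the history before $G_i$ is drawn, $D_i$ has mean at least $\Xi(\|u_i\|)-\gamma$ and uniformly bounded second moment. By Chebyshev's inequality for martingales, the sum of the centered $D_i$ is at least $-\gamma N$, except with probability $O(1/N)$. By (6), (7) and Markov's inequality,
$$\sum_i\Bigl(|\Xi(\|u_i\|)-I_1|+\|q_i-Q\|_1/Q_{\min}\Bigr)\le\gamma N,$$
except with probability $o_\eta(1)$.

If both bounds hold and all $N$ rounds are performed, then
$$\ln S(\xi)\ge N(I_1-3\gamma)\ge d\ln(4/\sigma).$$
By (8), the matching limit is therefore reached with probability at most $(3/4)^d+O(1/N)+o_\eta(1)$. With Steps 1 and 2, the returned point is within $\sqrt{2s}$ of $\theta$ except with probability $o_\eta(1)+O(1/d)$.

*Step 5: removing the prior.* Let $\theta$ now be fixed. Draw a uniformly random orthogonal matrix $O$ and an independent $\zeta$ uniform on $[1/6,1/3]$. Run the procedure above on
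$$\theta'=\zeta\,O(\theta+2e_1),$$
computing posteriors as if $\theta'\sim\nu$. Queries affine in $\theta'$ are affine in $\theta$. Apply the inverse map to the returned point and project onto the unit ball.

If $\|\theta\|\le1$, then $\|\theta'\|$ is uniform on a subinterval of $[0,1]$ of length at least $1/6$. The distribution of $\theta'$ is thus at most $6\nu$, and expectations of nonnegative functions of the run grow by at most a factor of six. The final error is at most $6\sqrt{2s}=\alpha$, except with probability $o_\eta(1)+O(1/d)$. By (6), the matching rounds have expected cost
$$\mathbb E\sum_i\Gamma(\|u_i\|)\le NkP_0+6N\,o_\eta(1).$$
The cost of the probes is bounded independently of $d$. Choosing $\eta$ small and then $d$ large proves (i).

For arbitrary $\theta$, we have $\|\theta'\|\le1+\|\theta\|$ and $\|u_i\|\le(2+\|\theta\|)/\sqrt s$. The bound $\Gamma(\rho)\le K(1+\rho^2)$ and Lemma A.1 then give (ii), with $K_\alpha$ independent of $\delta$ and $d$. ∎

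#### Iterating the block

Fix a small $\tau\le1/4$ and let $\alpha=\kappa\tau$. We maintain a center $z$ and a scale $r$, starting from $z_0=0$ and $r_0=\sqrt d/\alpha$. Write $e=(\theta-z)/r$ and $\rho=\|e\|$. Each stage applies the test of Lemma A.1(ii) to $e$, with error probability $\delta$.

- If the test accepts, apply Lemma A.2 to $e$, obtaining $\widehat e$. Set $z'=z+r\widehat e$ and $r'=\tau r$.
- If the test rejects, set $z'=z$ and $r'=r/\tau$.

Pad each stage with idle queries to length $N_1=N_0+M(\delta)$.

Call a stage *faulty* if it rejects with $\rho\le\kappa$, accepts with $\rho>1$, or accepts with $\rho\le1$ and has $\|\widehat e-e\|>\alpha$. Given $\theta$ and the past, a stage is faulty with probability at most $2\delta$. Define
$$V(\rho)=\begin{cases}1,&\rho\le\kappa,\\ (\rho/\alpha)^4,&\rho>\kappa,\end{cases}\qquad\text{so that}\qquad\max(1,\rho^4)\le V(\rho)\le1+(\rho/\alpha)^4 .$$

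A nonfaulty acceptance gives $\rho'\le\kappa$, so $V(\rho')=1$. A nonfaulty rejection has $\rho>\kappa$ and $\rho'=\tau\rho$, so $V(\rho')\le(\rho/\kappa)^4=\tau^4V(\rho)$. In both cases,
$$r'^2V(\rho')\le\tau^2r^2V(\rho),\qquad V(\rho')\le1+\tau^4V(\rho).$$
Every stage has $r'\le r/\tau$ and $\rho'\le(\rho+1)/\tau$. Hence $V(\rho')\le BV(\rho)$ always, with $B=1+16(\tau\alpha)^{-4}$. If $2\delta B\le\tau^4$, then conditionally on $\theta$ and the past,
$$\mathbb E[r'^2V(\rho')]\le2\tau^2r^2V(\rho),\qquad\mathbb E[V(\rho')]\le1+\tfrac12V(\rho).$$

Suppose $\mathbb E\|\theta\|^4\le3d^2$, as holds for the Gaussian prior. Then $\mathbb EV(\rho_0)\le4$. Since $\rho^2\le V(\rho)$, induction gives
$$\mathbb E\rho_j^2\le4,\qquad\mathbb E\|\theta-z_j\|^2\le4d\alpha^{-2}(2\tau^2)^j\qquad\text{for all }j.\tag{9}$$

When $\rho>1$, a block is run with conditional probability at most $\delta$. By (9) and the two lemmas, each stage therefore has expected cost at most
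$$N_0P_1+5\delta K_\alpha N_0+5KM(\delta).$$
This is at most $N_1P$ when $\delta$ is small and $d$ is large, so the policy is admissible for any number of stages.

By (9), error $\varepsilon^2d$ is reached after $\bigl\lceil\ln(2/(\alpha\varepsilon))/\ln(1/(\sqrt2\tau))\bigr\rceil$ stages. For large $d$, each uses $N_1\le d\ln(2/\alpha)/R$ labels. The total is at most
$$\frac dR\cdot\frac{\ln(2/(\kappa\tau))}{\ln(1/(\sqrt2\tau))}\,\bigl(\ln(1/\varepsilon)+A_\tau\bigr),$$
where $A_\tau$ and the threshold on $d$ do not depend on $\varepsilon$. The middle factor tends to one as $\tau\to0$, which proves (b). ∎

### A.2 Proof of Corollary 2.1.1

For (a), mutual information is the supremum of its values over finite partitions of the output. Given $R<C_{\rm G}(P)$, some quantized channel therefore has $C_{\rm lin}\ge C_{\rm G}>R$, and Theorem 2.1 applies to it.

For (b), take $p$ with $\mathbb E_p\,c(L)\le P$ and $I(p,W)>R$. By Carathéodory's theorem we may take $p$ finitely supported, keeping its output distribution, conditional entropy and cost. Let $\phi$ be a step function that maps $\mathcal N(0,1)$ to $p$, redefined at one point so that $\phi(0)=0$. Apply (a) to the channel $W(\cdot\mid\phi(\ell))$ with the bounded cost $c\circ\phi$. ∎

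### A.3 Proof of Proposition 2.2

A standard normal input gives a uniform label, so $C_{\rm lin}=\ln5$.

Under coordinate queries, the posterior of each $\theta_i$ is the prior restricted to an interval containing $\theta_i$. Call a query *efficient* if all five label probabilities lie in $[0.198,0.202]$. Every other query gains at most $\ln5-\eta_0$, for an absolute constant $\eta_0>0$.

In an efficient query, the preimages of the three bounded quantizer cells lie inside the interval. The thresholds are approximately $\pm0.253$ and $\pm0.842$, so two of these cells have a length ratio above $1.15$. Their probabilities have a ratio below $1.03$. The prior density must therefore vary by a factor above $1.1$ on the interval.

Each efficient query multiplies the prior mass of the interval by at most $0.202$. On any interval of small enough mass containing $\theta_i$, the density varies by a factor below $1.1$. So the number of efficient queries is at most a finite $m(\theta)$ that does not depend on the policy. By (1), the information is at most $n(\ln5-\eta_0)+\eta_0\,\mathbb E\min(m(\theta),n)$. The last term is $o(n)$ by dominated convergence. ∎

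### A.4 Proof of Theorem 2.3

Conditioning on $U$, we may assume the policy is deterministic. Let $\nu_t$ be the posterior density, and let $\mathbf J_t=\mathbb E_{\nu_t}[\nabla\ln\nu_t\,\nabla\ln\nu_t^T]$ be its Fisher information matrix, so that $\mathbf J_0=I_d$. Bayes' rule gives
$$\nabla\ln\nu_t=\nabla\ln\nu_{t-1}+x_t\,\partial_\ell\ln W(Y_t\mid L_t).$$
The last term has mean zero given $(\theta,Y^{t-1})$. With $j_t=\mathbb E_{p_t}j_W(L)$, we obtain
$$\mathbb E[\mathbf J_t\mid Y^{t-1}]=\mathbf J_{t-1}+j_t\,x_tx_t^T .\tag{10}$$
Each $\mathbf J_t$ is thus finite. It is positive definite because a positive probability density cannot be constant along a fixed direction. By concavity of $\ln\det$,
$$\mathbb E[\ln\det\mathbf J_t\mid Y^{t-1}]\le\ln\det\mathbf J_{t-1}+\ln\bigl(1+j_t\,x_t^T\mathbf J_{t-1}^{-1}x_t\bigr).$$

Suppose $x_t\ne0$. Put $w=\mathbf J_{t-1}^{-1}x_t/(x_t^T\mathbf J_{t-1}^{-1}x_t)$, so that $x_t^Tw=1$. For smooth compactly supported $g$, integration by parts under $\nu_{t-1}$ gives
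$$\mathbb E[g(L_t)\,w^T\nabla\ln\nu_{t-1}]=-\mathbb E\,g'(L_t)=\mathbb E[g(L_t)(\ln p_t)'(L_t)].$$
This is justified by the Gaussian factor in $\nu_{t-1}$ and the boundedness of $W$ and $\partial_\ell W$. Hence $(\ln p_t)'(L_t)=\mathbb E[w^T\nabla\ln\nu_{t-1}\mid L_t]$, and Jensen's inequality gives
$$J(p_t)\le w^T\mathbf J_{t-1}w=\frac1{x_t^T\mathbf J_{t-1}^{-1}x_t}.$$
Steps with $x_t=0$ leave the posterior unchanged. Summing over $t$, we conclude that $\frac12\mathbb E\ln\det\mathbf J_n\le\sum_t\mathbb EF(p_t)$.

Stam's inequality in matrix form states that a density on $\mathbb R^d$ with Fisher information matrix $\mathbf J$ has differential entropy at least $\frac d2\ln(2\pi e)-\frac12\ln\det\mathbf J$ (Stam, 1959; Dembo et al., 1991). The prior has entropy $\frac d2\ln(2\pi e)$. So $I(\theta;Y^n)\le\frac12\mathbb E\ln\det\mathbf J_n$, which proves (2).

The bound for examples of norm at most $B$ follows from (10) and $\ln\det\mathbf J\le d\ln(\operatorname{tr}\mathbf J/d)$. ∎

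### A.5 Proof of Corollary 2.3.1

Write $C=C(P)$. The capacity is concave and nondecreasing in the power. The hypothesis therefore gives $C>0$ and a supergradient $\lambda>0$ at $P$.

The supremum of $I(p,W)-\lambda\mathbb E_pL^2$ equals $C-\lambda P$. It is attained at some $p^*$, since maximizing sequences are tight and the objective is weakly upper semicontinuous. Let $q^*$ be the output distribution of $p^*$, which is positive. Perturbing $p^*$ toward a point mass at $\ell$ shows that
$$\Delta(\ell):=C+\lambda(\ell^2-P)-D_{\rm KL}\bigl(W(\cdot\mid\ell)\,\|\,q^*\bigr)\ge0 .$$
The divergence is bounded and analytic in $\ell$. As in Smith (1971), $\Delta$ therefore has finitely many zeros. Moreover, for every $p$,
$$I(p,W)\le\mathbb E_pD_{\rm KL}\bigl(W(\cdot\mid L)\,\|\,q^*\bigr)=C+\lambda(\mathbb E_pL^2-P)-\mathbb E_p\Delta.\tag{11}$$

We claim that some constant $K$ satisfies, for every input distribution $p$ of a policy,
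$$F(p)\le C/2+K\,\mathbb E_p\Delta.\tag{12}$$
If $J(p)\ge j_{\max}/C$, then $F(p)\le C/2$. Otherwise $\sup p\le\int|p'|\le\sqrt{j_{\max}/C}$. The Lebesgue measure of $\{\Delta<a\}$ tends to zero with $a$, so in this case $\mathbb E_p\Delta$ is bounded below by a positive constant. The Cramér–Rao inequality also gives
$$F(p)\le\tfrac12j_{\max}\mathbb E_pL^2\le K'(1+\mathbb E_p\Delta).$$
Together these prove (12).

Consider an admissible policy with information rate $R$, and let $\bar\Delta=\frac1n\sum_t\mathbb E\Delta(L_t)$. By (1) and (11), $R\le C-\bar\Delta$. By (2) and (12), $R\le C/2+K\bar\Delta$. Eliminating $\bar\Delta$ gives $R\le C-C/(2+2K)$. ∎

### A.6 Proof of Theorem 3.1

For the logistic channel, $j_W=f'=f(1-f)\le1/4$, and $C(P)$ is strictly increasing. Corollary 2.3.1 therefore gives $C_{\rm lin}<C$.

**Proof of (3).** The lower bound is $C_{\rm lin}\ge C_{\rm G}$. For the upper bound, let $p$ be an input density with second moment $S$. Put $j=\mathbb E_pf'(L)$ and $z=j/J(p)$.

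Integration by parts and Cauchy–Schwarz give $J(p)\ge(\mathbb E_pg')^2/\mathbb E_pg^2$. Taking $g(\ell)=\ell$ gives $z\le jS$. Taking $g=2f-1$, for which $\mathbb E_pg'=2j$ and $\mathbb E_pg^2=1-4j$, gives $1+z\le1/(4j)$. Multiplying these bounds gives $z(1+z)\le S/4$, and so
$$F(p)\le\frac12\ln\frac{1+\sqrt{1+S}}2 .$$
This also holds for point masses. The right side is increasing and concave in $S$, so Theorem 2.3 and Jensen's inequality prove (3).

**Proof of (4).** Let $\psi(\ell)=\ln2-h_b(f(\ell))$. Since $\psi'(\ell)=\ell f'(\ell)$,
$$\psi(\ell)=\frac{\ell^2}8-\frac{\ell^4}{64}+\frac{\ell^6}{576}+O(\ell^8),$$
uniformly on $\mathbb R$ because $\psi$ is bounded. The lower bound in (3) equals $\mathbb E\,\psi(L)$ for $L\sim\mathcal N(0,P)$, which is
$$\frac P8-\frac{3P^2}{64}+\frac{5P^3}{192}+O(P^4).$$
The upper bound in (3) has the same first three Taylor coefficients.

**Preliminaries for (5).** Substituting $u=f(\ell)$ gives $\int h_b(f(\ell))\,d\ell=\pi^2/3$.

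Let $p$ be a log-concave density with quantile function $\omega$ and value $a$ at its median. The function $g=p\circ\omega$ is concave on $(0,1)$, and $\omega'=1/g$. We use the following facts (see Bobkov, 1999):
$$g(u)\ge2a\min(u,1-u),\qquad\mathbb E_p\bigl(L-\omega(\tfrac12)\bigr)^2\le\frac1{2a^2},\qquad\mathbb E_pL^2\ge\frac1{12a^2}.\tag{13}$$
The first follows from concavity. It implies $|\omega(u)-\omega(\frac12)|\le-\frac1{2a}\ln(2\min(u,1-u))$, which gives the second. For the third, convexity of $1/g$ gives $\omega(\frac12+t)-\omega(\frac12-t)\ge2t/a$. Hence $\omega(\frac12+t)^2+\omega(\frac12-t)^2\ge2t^2/a^2$, and we integrate over $t\in(0,\frac12)$.

**Converse in (5).** The posterior is log-concave, so every $p_t$ is a log-concave density or a point mass. Define the deficit
$$D(p)=\ln2-I(p,W)=\bigl[\ln2-h_b(\mathbb E_pf(L))\bigr]+\mathbb E_ph_b(f(L)).$$
Fix $A>0$ and $\eta\in(0,\frac12)$. If $D(p)\to0$, then $\mathbb E_pf(L)\to\frac12$ and $\Pr_p(|L|\le A)\to0$. In addition,
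$$|\mathbb E_pf(L)-\Pr\nolimits_p(L>0)|\le\mathbb E_ph_b(f(L))\to0.$$
So there is $c_1\in(0,\ln2)$ such that $D(p)<c_1$ forces the distribution function of $p$ to lie within $\eta$ of $\frac12$ throughout $[-A,A]$.

In that case (13) gives $p\ge(1-2\eta)/\sqrt{12S}$ on $[-A,A]$, where $S=\mathbb E_pL^2$. Let $\beta=\frac{1-2\eta}{\sqrt{12}}\int_{-A}^Ah_b(f(\ell))\,d\ell$. Then in all cases
$$D(p)\ge\min\Bigl(c_1,\frac\beta{\sqrt S}\Bigr)\ge\frac\beta{\sqrt{S+\beta^2/c_1^2}} .$$
The last expression is convex and decreasing in $S$. By (1) and Jensen's inequality,
$$\ln2-C_{\rm lin}(P)\ge\frac{\beta}{\sqrt{P+\beta^2/c_1^2}}.$$
Let $P\to\infty$, and then $A\to\infty$ and $\eta\to0$. This gives $\liminf\sqrt P\,(\ln2-C_{\rm lin}(P))\ge\pi^2/(3\sqrt{12})$.

**Achievability in (5).** Take $d=1$, and let $\varphi$ be the standard normal density. Repeated splitting at conditional medians assigns to each binary word $w$ an interval $I_w$ of prior mass $2^{-|w|}$. Let $m_w$ be its conditional median, and let $s_w^2=\mathbb E[(\theta-m_w)^2\mid\theta\in I_w]$. After observing the labels $w$, query
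$$L=\lambda(\theta-m_w)/s_w.$$
Fix a horizon $k$ and let $\lambda\to\infty$.

The labels differ from those of noiseless bisection with probability at most
$$\sum_{|w|<k}\mathbb E\,e^{-\lambda|\theta-m_w|/s_w}=O(1/\lambda).$$
Their distribution is thus within $O(1/\lambda)$ of uniform, and their entropy is $k\ln2-O(\lambda^{-2})$. By dominated convergence, $\mathbb EL_t^2/\lambda^2\to1$ for each $t$. The entropy of $Y_{t+1}$ given $(\theta,Y^t)$ is at most
$$\sum_{|w|=t}\mathbb E\,h_b\bigl(f(\lambda(\theta-m_w)/s_w)\bigr)=\frac{\pi^2}{3\lambda}\,(a_t+o(1)),\qquad a_t=\sum_{|w|=t}\varphi(m_w)s_w .$$

The number $a_t$ is the average of $2^t\varphi(m_w)s_w$ over words of length $t$. Each term is at most $1/\sqrt2$ by (13). On intervals inside a fixed compact set, the conditional prior becomes uniform as $t\to\infty$, so these terms converge uniformly to $1/\sqrt{12}$. Hence $a_t\to1/\sqrt{12}$.

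With $\lambda=(1-\eta)\sqrt P$, the policy is admissible for large $P$. Definition 2.1 then gives
$$\limsup_{P\to\infty}\sqrt P\,\bigl(\ln2-C_{\rm lin}(P)\bigr)\le\frac{\pi^2}{3(1-\eta)}\cdot\frac1k\sum_{t<k}a_t .$$
As $\eta\to0$ and $k\to\infty$, the right side tends to $\pi^2/(3\sqrt{12})=\pi^2/(6\sqrt3)$, which proves (5). ∎
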